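# The spectrum of the Levenshtein edit distance kernel over memoryless sources and its application

Claude

*Autonomous unpublished manuscript*

## Abstract

The Levenshtein edit distance kernel is a weighted sum over all alignments of two strings. Shin proved its positive definiteness for unit costs by admitting empty columns into alignments. In this paper, we ask for its eigenvalues and eigenfunctions. We take a finite alphabet of size $q\ge2$, arbitrary positive symmetric weights for the edit operations, and a measure on strings with independent letters and geometric weights on lengths. We determine exactly when the integral operator is compact, and in that case we diagonalize it. Up to a common factor, the eigenvalues are all the finite products of $q$ numbers read from a matrix of order $q+1$, and the eigenfunctions are again sums over alignments. When the substitution matrix is strictly positive definite, the eigenvalues obey a power law with an explicit exponent. Under the same assumption, we apply the result to strings of one length $n$ with independent letters of arbitrary positive frequencies. We find the exact exponential rate of the $\lceil e^{hn}\rceil$-th eigenvalue for every $0<h<\log q$, and that of the number of features needed to approximate the kernel in relative mean square.

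**Keywords:** kernel, alignment, edit distance, Mercer decomposition

## 1. Introduction

The Levenshtein edit distance kernel (Shin, 2011) compares two strings through all of their alignments. Let $\Sigma=\{1,\dots,q\}$ with $q\ge 2$. An *alignment* of $x,y\in\Sigma^*$ is a finite sequence of columns $\binom a-$, $\binom -b$ and $\binom ab$ whose upper letters spell $x$ and whose lower letters spell $y$. We give these columns the weights $g(a)$, $g(b)$ and $s(a,b)$. Throughout, $g$ and $s$ take positive values and $s$ is symmetric. With $M_{x,y}$ denoting the set of alignments, the kernel is

$$K(x,y)=\sum_{\omega\in M_{x,y}}\ \prod_{\text{columns }c\text{ of }\omega}\operatorname{weight}(c).\tag{1}$$

The *unit-cost* kernel has $g(a)=e^{-\gamma}$ and $s(a,b)=e^{-\gamma(1-\delta_{a,b})}$. For this kernel, $-\gamma^{-1}\log K$ is the soft minimum version of the Levenshtein distance.

**Theorem 1 (Shin (2011))** *The unit-cost kernel is positive definite for every $\gamma>0$.*

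As usual for kernels, positive definite means that all Gram matrices are positive semidefinite. We add *strictly* when they are also non-singular.

The difficulty in Theorem 1 is that alignments do not form a transitive mapping system. If one alignment inserts a letter and the next deletes it, their composite contains the empty column $\binom--$. Shin's covering technique admits this column, gives it a weight, and sums the resulting geometric series.

Theorem 1 tells us the signs of the eigenvalues of $K$. We ask what the eigenvalues and the eigenfunctions are. Their decay governs the rates of kernel regression (Caponnetto and De Vito, 2007) and the quality of low-rank approximations. Explicit answers are known for the Gaussian kernel under a Gaussian measure (Zhu et al., 1998) and for diffusion kernels on strings that allow substitutions only (Kondor and Lafferty, 2002). We know of none for an alignment kernel with insertions and deletions over two or more letters.

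The answer comes from the empty column. Once it has a weight, the weights form a matrix $A$ of order $q+1$, and the associated kernels satisfy $K_AK_{A'}=K_{AA'}$ under a simple convergence condition (Lemma 6). This gives the following results for strings with independent, identically distributed letters.

1. Give length $n$ the weight $z^n$. The integral operator of $K$ is compact exactly when $z$ is below an explicit critical value, and we then find all of its eigenvalues and eigenfunctions (Theorem 4).
2. If, in addition, $s$ is strictly positive definite, the $k$-th eigenvalue is of order $k^{-1/\theta}$ with an explicit $\theta$ (Corollary 5).
3. If $s$ is strictly positive definite, the function $z\mapsto\theta$ determines the spectrum on strings of one length $n$, on the exponential scale (Theorem 10).

Three lines of earlier work are close to ours. First, Amin et al. (2025) studied when sequence kernels, including alignment kernels, are universal or characteristic. These properties are qualitative, and do not give the size of the eigenvalues.

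Secondly, Even-Zohar et al. (2020) diagonalized the limiting covariance of the counts of subsequences of a fixed length in a long random text. Dieker and Saliola (2018) used commutation relations between insertion and deletion operators to diagonalize the random-to-random shuffle. The ideas of these papers give a closed formula for unit costs, uniform letters and fixed length (Proposition 12). That argument needs the gap weights to form an eigenvector of the substitution matrix, after weighting by the letter frequencies. Theorems 4 and 10 need no such symmetry.

Thirdly, the algebra behind Theorem 4 has precedents in operator theory. Over one letter, the kernels $K_A$ are matrices of weighted composition operators on the Hardy space, and Cowen and Ko (2010) analyzed the Hermitian ones. Le (2012) treated several commuting variables. For non-commuting variables, the unitary action of $U(1,q)$ on the full Fock space is due to Voiculescu (1985); see also Davidson and Pitts (1998). Popescu (2011) described the spectra of compact unweighted composition operators on that space by products of finitely many numbers. We do not claim this group action, or its use for diagonalization, as new. What we add is its identification with sums over alignments, the resulting decomposition of (1), and the passage to a fixed length, for which we know no counterpart. Our proofs do not rely on these papers.

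Section 2 states the main theorem, and Section 3 proves it. Section 4 treats strings of a fixed length and gives examples.

## 2. The integral operator over strings of all lengths

We first attach a small matrix to the kernel and diagonalize it. We then state the main theorem.

### 2.1. The weight matrix and its critical value

Fix a probability vector $p$ on $\Sigma$ with positive entries. For $z>0$, put

$$\pi_z(x)=z^{|x|}p(x_1)\cdots p(x_{|x|}),\qquad x\in\Sigma^*.$$

For $z<1$, the measure $(1-z)\pi_z$ is the law of a memoryless source that stops with probability $1-z$ at each step. Let $T_z$ be the operator $f\mapsto\sum_yK(\cdot,y)f(y)\pi_z(y)$ on $L^2(\pi_z)$. Multiplication by $\sqrt{\pi_z}$ identifies it with the matrix

$$T_z(x,y)=\sqrt{\pi_z(x)}\,K(x,y)\sqrt{\pi_z(y)}$$

on $\ell^2(\Sigma^*)$, and we use the same symbol for both. Damping the kernel by $\rho^{|x|+|y|}$ amounts to replacing $z$ with $\rho^2z$. We write $\sigma_k(\cdot)$ for the $k$-th largest singular value, counted with multiplicity.

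Matrices of order $q+1$ are indexed by $0,\dots,q$, where $0$ stands for the gap.

**Definition 2** *Let*
$$A=\begin{pmatrix}\alpha&-v^\top\\ u&S\end{pmatrix}$$
*be a real matrix with $\alpha\ne0$. Give the columns $\binom a-$, $\binom-b$ and $\binom ab$ the weights $u_a$, $v_b$ and $S_{ab}$. With $|\omega|$ denoting the number of columns of $\omega$, we define*
$$K_A(x,y)=\sum_{\omega\in M_{x,y}}\alpha^{-|\omega|-1}\prod_{\text{columns }c\text{ of }\omega}\operatorname{weight}(c).$$

If $\alpha=1-\epsilon$ with $|\epsilon|<1$, this is the sum over Shin's covering of $M_{x,y}$, in which each empty column has weight $\epsilon$.

Put $\mathbf g_a=\sqrt{p(a)}\,g(a)$ and $\mathbf S_{ab}=\sqrt{p(a)p(b)}\,s(a,b)$. Every letter of $x$ and $y$ lies in exactly one column, so

$$T_z=K_{A_z},\qquad A_z=\begin{pmatrix}1&-\sqrt z\,\mathbf g^\top\\ \sqrt z\,\mathbf g&z\mathbf S\end{pmatrix}.\tag{2}$$

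Next, define

$$\beta(z)=\max_{\eta\in\mathbb R^q,\ \|\eta\|=1}\left(2\sqrt z\,\mathbf g^\top\eta+z\,\eta^\top\mathbf S\eta\right).$$

The maximum is attained at a non-negative vector, so $\beta$ increases strictly and continuously from $0$ to $\infty$. The *critical value* $z_c$ is the solution of $\beta(z_c)=1$. Finally, let $J=\operatorname{diag}(1,-1,\dots,-1)$ and $A^\dagger=JA^\top J$.

**Proposition 3** *For $0<z<z_c$, there are real matrices $U$ and $D=\operatorname{diag}(d_0,\dots,d_q)$ such that*
$$U^\dagger U=I,\qquad A_z=UDU^\dagger,$$
*and the following hold with $\nu_i=d_i/d_0$ for $1\le i\le q$.*

1. *$z\|\mathbf S\|<d_0<1$, and $z\lambda_{\min}(\mathbf S)\le d_i<d_0$ for $i\ge1$. In particular, $|\nu_i|<1$.*
2. *As $z\uparrow z_c$, we have $\max_i\nu_i\to1$ and $U_{00}\to\infty$.*
3. *As $z\downarrow0$, we have $d_0\to1$, $U_{00}\to1$ and $\nu_i=O(z)$.*

**Proof** For $d>z\|\mathbf S\|$, put

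$$f_z(d)=d+z\,\mathbf g^\top(dI-z\mathbf S)^{-1}\mathbf g,\qquad \eta(d)=\sqrt z\,(dI-z\mathbf S)^{-1}\mathbf g.$$

The Perron vector of $\mathbf S$ is not orthogonal to $\mathbf g$. Hence the strictly convex function $f_z$ tends to infinity at both ends of its domain. Its derivative is $1-\|\eta(d)\|^2$. For a unit vector $\eta$, we have

$$2\sqrt z\,\mathbf g^\top\eta+z\,\eta^\top\mathbf S\eta=f_z(d)-(\eta-\eta(d))^\top(dI-z\mathbf S)(\eta-\eta(d)).$$

At the minimizer of $f_z$, the vector $\eta(d)$ is itself a unit vector. Therefore $\min f_z=\beta(z)$.

For $z<z_c$, the equation $f_z(d)=1$ thus has two roots $d_-<d_0<1$. Each root $d$ is an eigenvalue of $A_z$, with eigenvector $(1,\eta(d))$.

Since $JA_z$ is symmetric, $A_z$ is self-adjoint for the form $[\xi,\xi']=\xi^\top J\xi'$. As $f_z'(d_0)>0$, we may put

$$\xi_0=(1,\eta(d_0))\big/\sqrt{f_z'(d_0)},$$

and then $[\xi_0,\xi_0]=1$. The orthogonal complement of $\xi_0$ for this form is invariant under $A_z$, and the form is negative definite on it. The spectral theorem gives a basis of eigenvectors $\xi_1,\dots,\xi_q$ of the complement, with real eigenvalues $d_i$ and $[\xi_i,\xi_j]=-\delta_{i,j}$. We let $U$ have the columns $\xi_0,\dots,\xi_q$.

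To prove 1, note that $[\xi_0+\xi_i,\xi_0+\xi_i]=0$. Hence $\xi_0+\xi_i=c\,(1,\eta)$ with $c\neq0$ and $\|\eta\|=1$, and

$$d_0-d_i=[\xi_0+\xi_i,A_z(\xi_0+\xi_i)]\ge c^2(1-\beta(z))>0.$$

Also, the symmetric part of $A_z$ is $\operatorname{diag}(1,z\mathbf S)$, and $z\|\mathbf S\|<1$. Thus $d_i\|\xi_i\|^2=\xi_i^\top A_z\xi_i\ge z\lambda_{\min}(\mathbf S)\|\xi_i\|^2$.

To prove 2, let $d_*$ minimize $f_{z_c}$. The Neumann series shows that $f_z(d_*)<f_{z_c}(d_*)=1$ for $z<z_c$. For small fixed $\varepsilon>0$, we have $f_z(d_*\pm\varepsilon)>1$ when $z$ is close to $z_c$. Hence both $d_-$ and $d_0$ tend to $d_*$. The claim follows because $d_-$ is one of $d_1,\dots,d_q$, and $U_{00}^{-2}=f'_z(d_0)\to f'_{z_c}(d_*)=0$.

To prove 3, observe that $A_z\to\operatorname{diag}(1,0,\dots,0)$. So $d_0\to1$, $\eta(d_0)\to0$ and $U_{00}\to1$. The equation $f_z(d_0)=1$ gives $1-d_0=O(z)$, whence $\sum_{i\ge1}d_i=\operatorname{tr}A_z-d_0=O(z)$. With the lower bound in 1, this yields $d_i=O(z)$. ■

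### 2.2. Main theorem

The eigenfunctions are indexed by strings $w\in\Sigma^*$, whose letters now label the columns $1,\dots,q$ of $U$. For $z<z_c$, put

$$\mu_w=\frac1{d_0}\,\nu_{w_1}\cdots\nu_{w_{|w|}},\qquad \phi_w(x)=\frac{K_U(x,w)}{\sqrt{\pi_z(x)}}.$$

**Theorem 4** *Let $g$, $s$ and $p$ have positive entries, and let $s$ be symmetric.*

1. *If $z<z_c$, then $T_z$ is compact, $\{\phi_w\}_{w\in\Sigma^*}$ is an orthonormal basis of $L^2(\pi_z)$, and $T_z\phi_w=\mu_w\phi_w$. For all $x$ and $y$, we have the absolutely convergent expansion*
$$K(x,y)=\sum_{w\in\Sigma^*}\mu_w\,\phi_w(x)\phi_w(y).$$
2. *If $z=z_c$, then $T_z$ is bounded but not compact. If $z>z_c$, it is not bounded.*

Positive definiteness of $s$ is not assumed here. Each value $\phi_w(x)$ is computed by the usual quadratic-time dynamic program for aligning $x$ with $w$.

If $s$ is strictly positive definite, Proposition 3 gives $0<\nu_i<1$. There is then a unique $\theta=\theta(z)>0$ with

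$$\nu_1^\theta+\dots+\nu_q^\theta=1.\tag{3}$$

**Corollary 5** *Let $s$ be strictly positive definite and $z<z_c$. For all $k\ge1$,*
$$\frac{(qk)^{-1/\theta}}{d_0}\le\sigma_k(T_z)\le\frac{k^{-1/\theta}}{\min_i d_i}.$$
*Moreover, $\operatorname{tr}T_z^r=(d_0^r-d_1^r-\dots-d_q^r)^{-1}$ for $r>\theta$, and this trace is infinite for $0<r\le\theta$.*

**Proof** The trace is $d_0^{-r}\sum_{m\ge0}(\sum_i\nu_i^r)^m$, which gives the last assertion.

For the bounds, we use the standard counting argument for Tunstall codes. Write $\nu_w=d_0\mu_w$. For $0<\tau\le1$, let $N(\tau)\ge1$ be the number of $w$ with $\nu_w\ge\tau$. These strings are the internal nodes of a finite full $q$-ary tree with $(q-1)N(\tau)+1$ leaves. Each leaf satisfies $\tau\nu_{\min}\le\nu_w<\tau$, and by (3) the sum of $\nu_w^\theta$ over the leaves is $1$. Therefore

$$\tau^{-\theta}/q\le N(\tau)\le(\tau\nu_{\min})^{-\theta}.$$

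Taking $\tau=(qk)^{-1/\theta}$ gives the lower bound, and taking $\tau=d_0\sigma_k(T_z)$ gives the upper bound. ■

## 3. A proof of Theorem 4

### 3.1. Composition of alignment kernels

**Lemma 6** *Let $A$ and $A'$ be as in Definition 2, with entries $\alpha,u,v,S$ and $\alpha',u',v',S'$. If $\sum_b|v_bu'_b|<|\alpha\alpha'|$, then*
$$\sum_{y\in\Sigma^*}K_A(x,y)K_{A'}(y,x')=K_{AA'}(x,x')$$
*for all $x$ and $x'$, and the series converges absolutely.*

The corner entry of $AA'$ is $\alpha\alpha'-\sum_bv_bu'_b\neq0$. The subtracted sum is the weight of the empty columns that arise when a letter is inserted and then deleted.

**Proof** Fix $N\ge|x|+|x'|$. Consider the real algebra generated by $X_1,\dots,X_q,Y_1,\dots,Y_q$, in which $X_aY_b=Y_bX_a$ and monomials of degree above $N$ vanish. Writing $X_x=X_{x_1}X_{x_2}\cdots$, the monomials $X_xY_y$ of degree at most $N$ form a finite basis. Every element is a scalar plus a nilpotent element, so its geometric series converges if the scalar has modulus below $1$.

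Expanding a geometric series, with one factor for each column, gives

$$\sum_{x,y}K_A(x,y)X_xY_y=\Big(\alpha-\sum_au_aX_a-\sum_bv_bY_b-\sum_{a,b}S_{ab}X_aY_b\Big)^{-1}=\Big[(1,-X)\,A\,(1,Y)^\top\Big]^{-1}.\tag{4}$$

Put

$$F_0=\alpha-\sum_au_aX_a,\quad F_b=v_b+\sum_aS_{ab}X_a,\qquad H_0=\alpha'-\sum_cv'_cY_c,\quad H_b=u'_b+\sum_cS'_{bc}Y_c.$$

Then $(1,-X)A=(F_0,-F_1,\dots,-F_q)$ and $A'(1,Y)^\top=(H_0,\dots,H_q)^\top$.

Let $y=b_1\cdots b_m$. Cutting an alignment at the $m$ columns that contain the letters of $y$, we obtain

$$\sum_xK_A(x,y)X_x=F_0^{-1}F_{b_1}F_0^{-1}\cdots F_{b_m}F_0^{-1},\qquad \sum_{x'}K_{A'}(y,x')Y_{x'}=H_0^{-1}H_{b_1}H_0^{-1}\cdots H_{b_m}H_0^{-1}.$$

Every $F_i$ commutes with every $H_j$. Hence the product of these two expressions, summed over $y\in\Sigma^m$, equals $R(QR)^m$, where $R=(F_0H_0)^{-1}$ and $Q=\sum_{b\ge1}F_bH_b$. The scalar part of $QR$ is $v^\top u'/(\alpha\alpha')$, whose modulus is below $1$. Therefore

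$$\sum_{m\ge0}R(QR)^m=(F_0H_0-Q)^{-1}=\Big[(1,-X)\,AA'\,(1,Y)^\top\Big]^{-1}.$$

Comparing coefficients with (4) proves the identity. The same computation, with $\alpha,u,v,S,\alpha',u',v',S'$ replaced by their entrywise absolute values, proves absolute convergence. ■

Two facts follow directly from Definition 2. First, $K_A^\top=K_{A^\dagger}$. Secondly, for a $q\times q$ matrix $C$, the kernel $K_{\operatorname{diag}(d,C)}$ is block diagonal with respect to length, and its block on $\Sigma^n$ is $d^{-n-1}C^{\otimes n}$.

**Lemma 7** *Let $U$ be a real matrix with $U^\dagger U=I$.*

1. *The columns of $K_U$ form an orthonormal basis of $\ell^2(\Sigma^*)$.*
2. *Let $D=\operatorname{diag}(d_0,\dots,d_q)$ satisfy $(U_{00}^2-1)\max_{i\ge1}|d_i|<U_{00}^2d_0$. Then $(UDU^\dagger)_{00}>0$, and, with absolute convergence,*
$$K_{UDU^\dagger}(x,y)=\sum_wK_D(w,w)K_U(x,w)K_U(y,w).$$

**Proof** Write $U$ as in Definition 2. The corner entries of $U^\dagger U=UU^\dagger=I$ give $\|u\|^2=\|v\|^2=\alpha^2-1$. So Lemma 6 applies to both products, and $K_U^\top K_U=K_UK_U^\top=K_I=I$. The columns of $K_U$ are thus orthonormal. Since every row has norm $1$, each standard basis vector lies in their closed span.

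For 2, Lemma 6 gives $K_{UD}=K_UK_D$. It also applies to the pair $UD$, $U^\dagger$, because $\sum_iv_i^2|d_i|<\alpha^2d_0$. The same inequality shows that $(UDU^\dagger)_{00}=\alpha^2d_0-\sum_iv_i^2d_i$ is positive. ■

### 3.2. The case $z<z_c$

Take $U$ and $D$ from Proposition 3. Then $K_D(w,w)=\mu_w$, and (2) and Lemma 7 give

$$T_z=K_UK_DK_U^\top.$$

Here $K_U$ is an orthogonal operator, and $\mu_w\to0$ as $|w|\to\infty$. This is assertion 1 of Theorem 4.

### 3.3. The case $z\ge z_c$

For $z<z_c$, we have $\|T_z\|=1/d_0<1/(z\|\mathbf S\|)$. As $z\uparrow z_c$, the entries of $T_z$ converge to those of $T_{z_c}$, which is therefore bounded.

Suppose that $T_{z_c}$ were compact. We have $T_z=ET_{z_c}E$, where $E$ is the diagonal contraction with entries $(z/z_c)^{|x|/2}$. Hence

$$\sigma_k(T_{z_c})\ge\sigma_k(T_z)\ge(\max_i\nu_i)^{k-1}.$$

Letting $z\uparrow z_c$ and using Proposition 3, we get $\sigma_k(T_{z_c})\ge1$ for every $k$, a contradiction.

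Finally, let $z>z_c$. There is a non-negative $\eta$ with $\|\eta\|<1$ such that $\kappa=2\sqrt z\,\mathbf g^\top\eta+z\,\eta^\top\mathbf S\eta\ge1$. The vector $\psi(x)=\prod_i\eta_{x_i}$ belongs to $\ell^2(\Sigma^*)$. Grouping alignments by their number of columns gives

$$\sum_{x,y}\psi(x)T_z(x,y)\psi(y)=\sum_{m\ge0}\kappa^m=\infty.$$

So $T_z$ is not bounded, and Theorem 4 is proved. ■

### 3.4. Powers and the logarithm

The next consequence will be needed in Section 4. The powers in it are operator powers.

**Corollary 8** *Let $s$ be strictly positive definite and $z<z_c$. For every real $r>0$, we have $T_z^r=K_{A_z^r}$, where $A_z^r=UD^rU^\dagger$. Moreover, the $(x,y)$ entry of $\log T_z$ vanishes whenever the Levenshtein distance between $x$ and $y$ is at least $2$.*

**Proof** Lemma 7 gives

$$K_{A_z^r}(x,y)=\sum_w\mu_w^rK_U(x,w)K_U(y,w)$$

for all $r>0$, and also for all $r$ in a neighborhood of $0$. This proves the first claim.

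Absolute convergence on both sides of $0$ shows that the standard basis vectors lie in the domain of $\log T_z$. It also allows termwise differentiation at $r=0$, which yields $(\log T_z)(x,y)$. Now $A_z^r=I+O(r)$. If the distance is at least $2$, every alignment has at least two columns not of the form $\binom aa$, so the left side is $O(r^2)$. ■

Thus $T_z$ is the exponential of an operator that performs one edit at a time. In this respect it resembles the diffusion kernels of Kondor and Lafferty (2002) and the insertion–deletion process of Thorne et al. (1991).

## 4. Strings of a fixed length

In this section, $s$ is strictly positive definite, as it is for the unit-cost kernel. Let $G_n$ be the integral operator of $K$ on $L^2(\Sigma^n,p^{\otimes n})$, and let $P_n$ be the projection of $\ell^2(\Sigma^*)$ onto the strings of length $n$. Then

$$P_nT_zP_n=z^nG_n.\tag{5}$$

By Theorem 4, all $q^n$ eigenvalues of $G_n$ are positive. Since $P_n$ does not commute with $T_z$, they cannot be read off from the $\mu_w$. We recover their exponential rates by varying $z$.

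### 4.1. Fixed-length theorem

**Lemma 9** *The function $\theta$ is an increasing analytic bijection from $(0,z_c)$ onto $(0,\infty)$, with an analytic inverse $r\mapsto z_r$. Put $\Lambda(r)=-r\log z_r$ and $H(r)=\Lambda(r)-r\Lambda'(r)$. Then*

$$H(r)=\frac{-\sum_{i=1}^q\nu_i^r\log\nu_i^r}{\sum_{i=1}^q\nu_i^r\,(U_{00}^2+U_{0i}^2)},\tag{6}$$

*where $\nu_i$ and $U$ are taken at $z=z_r$. Furthermore, $H(r)\to\log q$ as $r\to0$, and $H(r)\to0$ as $r\to\infty$.*

**Proof** The spectrum of $A_z$ is positive and $d_0$ is simple. By the holomorphic functional calculus, $\Phi(z,r)=\sum_i\nu_i^r$ is analytic.

With $\Pi=\operatorname{diag}(0,1,\dots,1)$, we have $z\,\partial_zA_z=\frac12(\Pi A_z+A_z\Pi)$. For $F$ holomorphic near the spectrum, it follows that

$$z\,\partial_z\operatorname{tr}F(A_z)=\sum_{i=0}^qd_iF'(d_i)\,(U^\dagger\Pi U)_{ii}.$$

The diagonal entries of $U^\dagger\Pi U$ are $1-U_{00}^2$ for $i=0$, and $1+U_{0i}^2$ for $i\ge1$. First take $F(d)=\log d$ near $d_0$ and $F=0$ near the other eigenvalues. Then take $F=0$ near $d_0$ and $F(d)=d^r$ near the others. Together, these give

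$$z\,\partial_z\Phi=r\sum_i\nu_i^r(U_{00}^2+U_{0i}^2)>0.$$

We also have $\partial_r\Phi=\sum_i\nu_i^r\log\nu_i<0$. By the implicit function theorem, $\theta$ is analytic with $\theta'>0$. Differentiating $\Phi(z_r,r)=1$ and using $H(r)=r^2\,\frac{d}{dr}\log z_r$ gives (6).

The limits follow from Proposition 3. As $z\downarrow0$, every $\nu_i$ lies between two positive multiples of $z$. Hence $\theta\to0$ and $\nu_i^\theta\to1/q$. Also $\sum_{i\ge1}U_{0i}^2=U_{00}^2-1\to0$, so (6) tends to $\log q$.

As $z\uparrow z_c$, the largest $\nu_i$ tends to $1$, while the others stay bounded away from $0$. Hence $\theta\to\infty$. The numerator of (6) is at most $\log q$, and the denominator is at least $U_{00}^2\to\infty$. ■

**Theorem 10** *Let $g$, $s$ and $p$ have positive entries, and let $s$ be symmetric and strictly positive definite. Let $r>0$, $0<h<\log q$ and $k_n=\lceil e^{hn}\rceil$. As $n\to\infty$, the following hold.*

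1. $\displaystyle\frac1n\log\operatorname{tr}G_n^r\to\Lambda(r)$.
2. *The fraction $\sum_{k\le k_n}\sigma_k(G_n)^r\big/\operatorname{tr}G_n^r$ tends to $0$ if $h<H(r)$, and to $1$ if $h>H(r)$.*
3. $\displaystyle\frac1n\log\sigma_{k_n}(G_n)\to-\max_{0<z<z_c}\Big(\log z+\frac h{\theta(z)}\Big)$.

Assertion 2 with $r=2$ gives the cost of explicit feature maps. Let $x$ and $y$ be independent with law $p^{\otimes n}$. By the Eckart–Young theorem, the least value of

$$\mathbb E\big(K(x,y)-\widehat K(x,y)\big)^2\big/\,\mathbb EK(x,y)^2$$

over kernels $\widehat K$ of rank at most $k_n$ tends to $1$ if $h<H(2)$, and to $0$ if $h>H(2)$.

### 4.2. A proof of Theorem 10

The main step is the lower bound in assertion 1, for every large $n$ and every real $r>0$. We obtain it from the fact that $T_z^r$ is again a sum over alignments.

We first record a factorization. With $C=S+uu^\top$, we have

$$B=\begin{pmatrix}1&-u^\top\\u&S\end{pmatrix}=\begin{pmatrix}1&0\\u&I\end{pmatrix}\begin{pmatrix}1&0\\0&C\end{pmatrix}\begin{pmatrix}1&-u^\top\\0&I\end{pmatrix}.$$

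Lemma 6 turns this into

$$K_B(x,y)=\sum_{m\ge0}\ \sum_{\substack{i_1<\dots<i_m\\ j_1<\dots<j_m}}\ \prod_{l=1}^mC_{x_{i_l}y_{j_l}}\prod_{i\notin\{i_l\}}u_{x_i}\prod_{j\notin\{j_l\}}u_{y_j}.\tag{7}$$

Lemma 6 also allows a change of basis on the letters. For an orthogonal $q\times q$ matrix $O$, conjugating $B$ by $\operatorname{diag}(1,O)$ conjugates $P_nK_BP_n$ by $O^{\otimes n}$.

**Lemma 11** *Let $B=B^\dagger$ and $B_{00}>0$. Assume that $K_B$ is a bounded, positive, injective operator with infinite trace. Then $a_n=\operatorname{tr}(P_nK_B)$ satisfies $\liminf\frac1n\log a_n\ge0$.*

**Proof** Since $K_{cB}=K_B/c$, we may assume $B_{00}=1$, so that (7) applies. The restriction of $K_B$ to strings of length at most $1$ is

$$\begin{pmatrix}1&u^\top\\u&C+uu^\top\end{pmatrix}.$$

Its Schur complement $C$ is therefore positive semidefinite. Choose $O$ that diagonalizes $C$, and change the signs of its columns so that $O^\top u\ge0$. This change of basis preserves $a_n$, and makes every term of (7) non-negative.

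Distinct pairs of terms for $(x,x)$ and $(x',x')$ concatenate to distinct terms for $(xx',xx')$. Hence $K_B(xx',xx')\ge K_B(x,x)K_B(x',x')$, and so $a_{n+m}\ge a_na_m>0$. By Fekete's lemma, $\frac1n\log a_n$ has a limit. The limit cannot be negative, because $\sum_na_n=\infty$. ■

**Proof of assertion 1** Put $z=z_r$ and $T=T_z$. By (5), we must show that $\operatorname{tr}(P_nTP_n)^r=e^{o(n)}$.

Corollary 5 gives $\sigma_k(P_nTP_n)\le\sigma_k(T)=O(k^{-1/r})$. Summing the $r$-th powers over $k\le q^n$ yields the upper bound $O(n)$.

For the lower bound, note that $T^r=K_{A_z^r}$ by Corollary 8, and that its trace is infinite by Corollary 5. The corner entry of $A_z^r$ is positive by Lemma 7. Hence Lemma 11 gives

$$a_n=\operatorname{tr}(P_nT^r)\ge e^{-o(n)}.$$

Suppose $r\le1$. Jensen's inequality gives $\langle e,T^re\rangle\le\langle e,Te\rangle^r$ for every unit vector $e$. Summing over an orthonormal eigenbasis of $P_nTP_n$ in the range of $P_n$, we get $a_n\le\operatorname{tr}(P_nTP_n)^r$, as required.

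Suppose $r>1$. Choose an integer $L$ with $q\,\nu_{\max}^{Lr}<1$. Split the spectral decomposition as $T=T_1+T_2$, where $T_1$ contains the eigenvectors with $|w|<Ln$. By (3),

$$\operatorname{tr}T_1^r=Ln\,d_0^{-r},\qquad\text{while}\qquad \operatorname{tr}(P_nT_2^r)\le d_0^{-r}\big(q\,\nu_{\max}^{Lr}\big)^n.$$

The latter is exponentially small, so $\operatorname{tr}(P_nT_1^r)\ge e^{-o(n)}$.

The operators $T_1^{1/2}P_nT_1^{1/2}$ and $P_nT_1P_n$ have the same non-zero eigenvalues, and $P_nT_1P_n\preceq P_nTP_n$. Hölder's inequality for traces now gives

$$\operatorname{tr}(P_nT_1^r)=\operatorname{tr}\big(T_1^{1/2}P_nT_1^{1/2}\cdot T_1^{r-1}\big)\le\big(\operatorname{tr}(P_nTP_n)^r\big)^{1/r}\big(Ln\,d_0^{-r}\big)^{1-1/r}.$$

The lower bound follows. ■

**Proof of assertion 2** Write $\sigma_k=\sigma_k(G_n)$, and put the probability $Q_{n,r}(k)=\sigma_k^r/\operatorname{tr}G_n^r$ on the indices. For $\varepsilon,\tau>0$,

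$$Q_{n,r}\big\{k:\ \log\sigma_k\ge n(\Lambda'(r)+\varepsilon)\big\}\le e^{-n\tau(\Lambda'(r)+\varepsilon)}\,\frac{\operatorname{tr}G_n^{r+\tau}}{\operatorname{tr}G_n^r}.$$

By assertion 1 and the differentiability of $\Lambda$, the right side tends to $0$ for small $\tau$. The lower tail is treated in the same way with $r-\tau$. Hence there are sets $I_n$ with $Q_{n,r}(I_n)\to1$ on which, uniformly,

$$\sigma_k=e^{n(\Lambda'(r)+o(1))},\qquad Q_{n,r}(k)=e^{-n(H(r)+o(1))}.\tag{8}$$

If $h<H(r)$, any $k_n$ indices therefore have total probability tending to $0$. If $h>H(r)$, then $|I_n|\le k_n$ for large $n$, and the first $k_n$ indices have probability at least $Q_{n,r}(I_n)$. ■

**Proof of assertion 3** For every $z<z_c$, (5) and Corollary 5 give

$$\limsup\frac1n\log\sigma_{k_n}\le-\log z-\frac h{\theta(z)}.\tag{9}$$

By assertion 1, $\Lambda$ is a limit of convex functions, so $H'=-r\Lambda''\le0$. By Lemma 9, $H$ is analytic and not constant. It therefore decreases strictly from $\log q$ to $0$.

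Choose $r$ with $H(r)=h$, and let $0<r'<r$. Then $h<H(r')$. By assertion 2, for large $n$, some index beyond $k_n$ satisfies (8) with $r'$ in place of $r$. Thus $\liminf\frac1n\log\sigma_{k_n}\ge\Lambda'(r')$. As $r'\uparrow r$, this bound tends to

$$\Lambda'(r)=\frac{\Lambda(r)-h}{r}=-\log z_r-\frac h{\theta(z_r)}.$$

Together with (9), this proves the claim, and shows that the maximum is attained at $z_r$. ■

### 4.3. Examples

We now take the unit-cost kernel and uniform letters, and write

$$t=e^{-\gamma},\qquad b=\frac{1-t}q,\qquad c=t+t^2+b.$$

The vector $\mathbf g$ has norm $t$, and is an eigenvector of $\mathbf S$ with eigenvalue $t+b$. The other eigenvalues of $\mathbf S$ equal $b$.

#### 4.3.1. The unit-cost kernel on strings of all lengths

Here $\beta(z)=2t\sqrt z+(t+b)z$, so $z_c=(t+\sqrt c)^{-2}$. In particular, every source with $z<1$ gives a compact operator when $e^{-\gamma}\le(q-1)/(3q-1)$. The eigenvalues of $A_z$ are

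$$d_0,\,d_1=\frac{1+z(t+b)\pm\sqrt{(1-z(t+b))^2-4zt^2}}2,\qquad d_2=\dots=d_q=zb.$$

For $z<z_c$, each pair $i,j\ge0$ thus contributes $(q-1)^i\binom{i+j}i$ eigenvalues of $T_z$ equal to $(zb)^id_1^j/d_0^{i+j+1}$.

For instance, take $q=2$, $\gamma=\log3$ and $z=5/8$. Then $(d_0,d_1,d_2)=(\frac56,\frac7{12},\frac5{24})$, and the eigenvalues are

$$\frac65\Big(\frac14\Big)^i\Big(\frac7{10}\Big)^j\qquad\text{with multiplicity }\binom{i+j}i.$$

The trace is $24$, and $\theta\approx0.92$.

#### 4.3.2. The unit-cost kernel on strings of a fixed length

For $q=2$ and $\gamma=\log 3$, the equation $\theta(z)=1$ has the solution $z=(8-\sqrt{37})/3$, and (6) gives $H(1)\approx0.232$. So roughly $1.26^n$ of the $2^n$ eigenvalues of $G_n$ carry almost all of its trace.

Because $\mathbf g$ is an eigenvector of $\mathbf S$, the spectrum can also be written down for each $n$.

**Proposition 12** *For the unit-cost kernel and uniform letters, each pair $i,j\ge0$ with $i+j\le n$ contributes $(q-1)^i\binom{i+j-1}j$ eigenvalues of $G_n$ equal to*
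$$b^i\sum_{l=0}^{n-i-j}\binom{n-i-j}l\binom{n+j}l\,t^{2l}c^{\,n-i-l},$$
*where $\binom{-1}0=1$. There are no other eigenvalues, and the eigenvectors can be chosen independently of $\gamma$.*

The Gram matrix of all strings of length $n$ is $q^nG_n$, so these matrices commute for different values of $\gamma$. The proof is in Appendix A.

## 5. Conclusion

The empty column, introduced to repair transitivity, also makes edit distance kernels multiply like their weight matrices. Over a memoryless source, this gave the full Mercer decomposition whenever the integral operator is compact. For strictly positive definite substitution weights, it also gave the exact decay exponent, and the exponential rates of the spectrum on strings of one length.

Our results concern the kernel (1), possibly damped by length. They do not cover its normalization to a unit diagonal, affine gap costs, Markov sources, or the global alignment kernel of Cuturi et al. (2007). We do not know an analogue of Lemma 6 in those settings, and leave them for future study.

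## Appendix A. A proof of Proposition 12

The argument is the usual $\mathfrak{sl}_2$ computation with insertion and deletion operators, as in Dieker and Saliola (2018) and Even-Zohar et al. (2020).

Change the basis on the letters so that $\mathbf g=(t,0,\dots,0)^\top$. This change does not depend on $\gamma$, and it turns $C=\mathbf S+\mathbf g\mathbf g^\top$ into $\operatorname{diag}(c,b,\dots,b)$. Let $\partial$ send a string to the sum, over the occurrences of the letter $1$, of the string with that occurrence deleted. By (7),

$$G_n=\sum_{l=0}^n\frac{t^{2l}}{(l!)^2}\,(\partial^\top)^l\,C^{\otimes(n-l)}\,\partial^l.\tag{10}$$

Fix one of the $(q-1)^i$ strings of length $i$ over $\{2,\dots,q\}$. Let $V_m$ be the span of the strings obtained from it by inserting $m$ ones. Such a string is described by the numbers $m_0,\dots,m_i$ of ones in the $i+1$ slots, so $\dim V_m=\binom{m+i}i$.

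We have $\partial=\sum_k\partial_k$, where $\partial_k$ lowers $m_k$ with coefficient $m_k$, and $\partial_k^\top$ raises it with coefficient $m_k+1$. Operators for different slots commute. Hence

$$\partial\partial^\top-\partial^\top\partial=(2m+i+1)I\qquad\text{on }V_m.\tag{11}$$

In particular, $\partial^\top$ is injective. Let $W_j$ be the kernel of $\partial$ on $V_j$. Then $V_j=W_j\oplus\partial^\top V_{j-1}$, where $V_{-1}=0$. Therefore

$$\dim W_j=\binom{i+j-1}j,\qquad V_{n-i}=\bigoplus_{j=0}^{n-i}(\partial^\top)^{n-i-j}W_j.$$

For $f\in W_j$, induction with (11) gives $\partial(\partial^\top)^Nf=N(N+2j+i)(\partial^\top)^{N-1}f$. Take $N=n-i-j$, so that $N+2j+i=n+j$. The operator $C^{\otimes(n-l)}$ acts on $V_{n-i-l}$ as the scalar $b^ic^{n-i-l}$. Thus the $l$-th term of (10) multiplies $(\partial^\top)^Nf$ by

$$\binom Nl\binom{n+j}l\,t^{2l}b^ic^{\,n-i-l}.$$

Summing over $l$ proves the proposition. ■
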